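# Certifying a Stabilizing Controller from Gaussian Exploration Can Take 1/δ² Steps When the Noise Covariance Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a linear system must be probed with i.i.d. Gaussian inputs before a learner can stop and return a stabilizing controller with error probability at most $\delta$. The noise is Gaussian, and the learner knows only bounds on the system matrices and the noise covariance. We prove that every such rule needs $\Omega(\delta^{-2})$ steps on a family of two-dimensional, regular, stabilizable systems. Hence no rule attains the polylogarithmic bound stated by Treven et al. (2020). We also give a computationally inefficient rule that, with any fixed probability, stops within $\mathcal O(\delta^{-2})$ steps on every stabilizable system. In a local minimax sense, for loose enough prior bounds and the worst covariance, every stabilizable pair has one of three rates: $\log(1/\delta)$, $1/\delta$ or $1/\delta^2$.

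## 1 Introduction

Many algorithms for learning a linear quadratic regulator start from a controller that already stabilizes the plant. Without one, a natural first phase is to apply random inputs until the data certify some controller. An unstable state grows exponentially during this phase, so its length is critical.

The *eXploration* algorithm of Treven et al. (2020) follows this plan. Their Theorem 1 states that on regular, stabilizable systems with unknown sub-Gaussian noise it ends after $\mathrm{poly}(\log\frac1\delta)$ steps. We ask what the best dependence on $\delta$ is when the inputs are kept and the estimator, the synthesis and the stopping condition may be replaced by anything.

**Contributions** We answer this question for Gaussian noise whose covariance is unknown within known bounds.

- Every valid rule needs $\Omega(\delta^{-2})$ steps on an explicit planar family, whatever the input variance (Theorem 1). The stated polylogarithmic bound therefore cannot hold for a valid rule.
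- One rule stops in $\mathcal O(\delta^{-2})$ steps, with any fixed probability, on every stabilizable system, regular or not (Theorem 3).
- Call an unstable eigenvalue *mirrored* if its reciprocal is an uncontrollable eigenvalue. The rate is $\delta^{-2}$ if some real eigenvalue is mirrored, $\delta^{-1}$ if only non-real ones are, and $\log\frac1\delta$ otherwise. Our rule attains this rate for every covariance in the class. The matching lower bounds hold for a suitable covariance and loose enough prior bounds, on average over arbitrarily nearby systems (Theorem 2).

### 1.1 Related Work

**Learning to Stabilize** Faradonbeh et al. (2019) and Hu et al. (2022) stabilize unknown systems from one trajectory, with running times chosen from system-dependent quantities. The conference version of eXploration (Treven et al., 2021) uses Bayesian credible regions under a Gaussian prior. Our lower bound does not contradict that version. Requiring one gain to stabilize all unfalsified models is the viewpoint of data informativity (van Waarde et al., 2020). Peregudin and Dinh (2026) study the duration of such experiments under bounded errors.

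**Lower Bounds** Chen and Hazan (2021) prove a start-up cost exponential in the dimension. Tsiamis et al. (2022) and Zeng et al. (2023) prove sample complexities exponential in the dimension and proportional to $\log\frac1\delta$, by comparing two systems. We compare one system with a continuum of systems. Bayesian lower bounds also appear in adaptive regression (Khamaru et al., 2021). We know of no earlier lower bound for stabilization under Gaussian noise that is polynomial in $1/\delta$.

**Explosive Autoregressions** Least squares is inconsistent when an explosive eigenvalue has several independent eigenvectors (Nielsen, 2008; Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019). We borrow the mechanism behind this: the state escapes along a random direction and leaves a stationary remainder. We also use the classical fact that reflecting an autoregressive root in the unit circle only rescales the spectral density (Brockwell and Davis, 1991). Our rule uses standard residual whiteness tests (Ljung, 1999), and its analysis filters by the characteristic polynomial (cf. Simchowitz et al., 2019).

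## 2 Problem Statement and Background

The state $x_t\in\mathbb R^d$ and the input $u_t\in\mathbb R^k$ satisfy

$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad x_0=0,\tag{1}$$

where all $w_t\sim\mathcal N(0,\Sigma)$ and $u_t\sim\mathcal N(0,\sigma_u^2I)$ are independent. The learner knows $\sigma_u>0$ and a number $\vartheta>1$ such that $\theta=(A,B,\Sigma)$ belongs to

$$\Theta_\vartheta=\{(A,B,\Sigma):\ \|(A\ B)\|\le\vartheta,\ \ \vartheta^{-1}I\preceq\Sigma\preceq\vartheta I\}.$$

We write $\rho$ for the spectral radius and take $\delta\in(0,\frac12]$. A matrix is *regular* if each eigenvalue of modulus greater than one has a one-dimensional eigenspace.

**Definition 1.** A *rule* is a stopping time $\tau$ together with a gain $\widehat K$ computed at time $\tau$. It may use independent randomness. It is *$\delta$-sound* if

$$\mathbb P_\theta\big(\tau<\infty,\ \rho(A+B\widehat K)\ge1\big)\le\delta\tag{2}$$

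for every $\theta\in\Theta_\vartheta$ with $A$ regular and $(A,B)$ controllable.

Our lower bounds need only this weak requirement. Our own rule satisfies (2) on all of $\Theta_\vartheta$.

A number $\mu$ is an *uncontrollable eigenvalue* if $v^*A=\mu v^*$ and $v^*B=0$ for some $v\neq0$. By the Hautus test, $(A,B)$ is stabilizable exactly when all such $\mu$ have $|\mu|<1$.

**Definition 2.** An eigenvalue $\lambda$ of $A$ with $|\lambda|>1$ is *mirrored* if $1/\lambda$ is an uncontrollable eigenvalue. The *rate* of a stabilizable pair is

$$r(\delta)=\begin{cases}\delta^{-2}&\text{if some real eigenvalue is mirrored,}\\ \delta^{-1}&\text{if there are mirrored eigenvalues and none is real,}\\ \log(1/\delta)&\text{if no eigenvalue is mirrored.}\end{cases}$$

### 2.1 Background on eXploration

eXploration surrounds the regularized least squares estimate with a confidence ball, and stops when the robust synthesis of Dean et al. (2019) stabilizes the whole ball. Let $V_s$ be the identity plus the Gram matrix of the vectors $(x_t,u_t)$, $t<s$. For any input policy, with probability at least $1-\delta$, the estimation error at all times $s$ is at most

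$$C(d,\vartheta)\sqrt{\big(\log\det V_s+\log(1/\delta)\big)/\lambda_{\min}(V_s)}.\tag{3}$$

This follows from Corollary 2 of Treven et al. (2020), which builds on Abbasi-Yadkori et al. (2011).

Their termination proof bounds the actual estimation error, whereas the algorithm stops on the confidence radius. The two can differ greatly, because $\log\det V_s$ grows linearly on an explosive trajectory. We show next that no choice of radius repairs the argument.

## 3 A Polynomial Lower Bound for Gaussian Exploration

The planar system $A=2I$ with one input cannot be stabilized. Its state escapes along a random line, and the deviation from that line looks like a stable mode with eigenvalue $\frac12$. The response of this mode to the inputs reveals the difference, unless the line is nearly parallel to $B$. With probability of order $T^{-1/2}$, the angle is too small to detect in $T$ steps. A rule that stops by time $T$ on the look-alike systems therefore errs with probability of order $T^{-1/2}$.

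### 3.1 A stabilizable family and its unstabilizable twins

**Lemma 1.** *If $\theta\in\Theta_\vartheta$ is not stabilizable and $\|(A\ B)\|<\vartheta$, then every $\delta$-sound rule has $\mathbb P_\theta(\tau<\infty)\le\delta$.*

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, of real dimension $m$. Fix $\lambda\in\mathbb F$ with $|\lambda|>1$ and put $\mu=1/\bar\lambda$. Fix also a row $b\in\mathbb F^{1\times k}$ and a real-linear map $\Psi$. For $\phi\in\mathbb F$, the system $\theta_\phi$ has state $(s,y,q)\in\mathbb F\times\mathbb F\times\mathbb R^{d-2m}$ and dynamics

$$\begin{aligned}s_{t+1}&=\lambda s_t+bu_t+\xi_{t+1},\\ y_{t+1}-\phi s_{t+1}&=\mu\,(y_t-\phi s_t)+\xi'_{t+1},\\ q_{t+1}&=\Psi(s_t,y_t,q_t,u_t)+\xi''_{t+1}.\end{aligned}\tag{4}$$

All real coordinates of the noise are independent $\mathcal N(0,1)$. The *twin* $\theta^\flat_\phi$ has the middle line replaced by

$$y_{t+1}-\phi s_{t+1}=\lambda\,(y_t-\phi s_t)+|\lambda|\,\xi'_{t+1}.$$

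No twin is stabilizable. We write $\mathbb P_\phi$ and $\mathbb P^\flat_\phi$ for the two laws, and $\operatorname{avg}$ for the uniform average.

**Lemma 2.** *Let $Q=[-h,h]^m\subset\mathbb F$ with $0<h\le1$, and put $c_\lambda=|\lambda|\sqrt{2\pi/(1-|\lambda|^{-2})}$. Suppose an event $E$ of the first $T\ge1$ steps has $\mathbb P^\flat_\phi(E)\le\delta$ for all $\phi\in Q$. Then for every $\beta\in(0,1]$,*

$$\operatorname*{avg}_{\phi\in Q}\mathbb P_\phi(E)\le3\beta+\delta\left(\frac{3c_\lambda\sqrt T}{2h\beta^2}\right)^m.$$

**Main Result** For $d=2$, $k=1$, $\lambda=2$ and $b=1$, the family (4) is

$$A_\phi=\begin{pmatrix}2&0\\ \frac32\phi&\frac12\end{pmatrix},\qquad B_\phi=\begin{pmatrix}1\\ \phi\end{pmatrix},\qquad \Sigma_\phi=\begin{pmatrix}1&\phi\\ \phi&1+\phi^2\end{pmatrix}.\tag{5}$$

Every $A_\phi$ is regular. The single gain $K=(-2\ \ 0)$ gives $\rho(A_\phi+B_\phi K)=\frac12$ for all $\phi$.

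**Theorem 1.** *Let $\vartheta\ge6$ and $\sigma_u>0$. On the systems (5), every $\delta$-sound rule satisfies, for all $T\ge1$,*

$$\operatorname*{avg}_{\phi\in[-1,1]}\mathbb P_\phi(\tau\le T)\le12\,(\delta^2T)^{1/6}.$$

**Corollary 1.** *In the setting of Theorem 1:*

*(a) If $T=\lfloor48^{-6}\delta^{-2}\rfloor\ge1$, then for some $\phi$, with probability at least $\frac12$, both $\tau>T$ and $\|x_T\|\ge2^{T-3}$.*

*(b) If $\tau_j$ is the stopping time of a $2^{-j}$-sound rule, then $\mathbb P_\phi(\tau_j\le4^j/j^7)\to0$ for almost every $\phi\in[-1,1]$.*

Part (b) excludes a polylogarithmic bound even if its constants may depend arbitrarily on the system. The regret analysis of X-CEC in Treven et al. (2020) takes $\delta<1/T$ for horizon $T$. With that choice, a sound Gaussian exploration phase outlasts the whole horizon with average probability at least $1-12T^{-1/6}$.

### 3.2 General systems

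**Theorem 2.** *For every stabilizable pair $(A,B)$ there are $\Sigma\succ0$ and $\vartheta_0$ such that the following holds for $\theta=(A,B,\Sigma)$, all $\vartheta\ge\vartheta_0$ and all $\sigma_u>0$.*

*(a) If no eigenvalue is mirrored, every $\delta$-sound rule has $\mathbb P_\theta(\tau\le T)\le CT/r(\delta)$ for $T\ge1$.*

*(b) Otherwise, every neighbourhood of $\theta$ contains a family $(\theta_\phi)_{\phi\in Q}$ of stabilizable systems with the same rate $r$, on which every $\delta$-sound rule has*

$$\operatorname*{avg}_{\phi\in Q}\mathbb P_\phi(\tau\le T)\le C\,\big(T/r(\delta)\big)^{1/6}\qquad(T\ge1).$$

*The family and the constant $C$ do not depend on $\delta$, $T$ or the rule.*

The results of this section are proved in Appendix A.

## 4 A Stopping Rule with Matching Rates

We test each candidate $\theta'=(A',B',\Sigma')\in\Theta_\vartheta$ separately. One test asks whether its residuals are white. The other asks whether the modes it predicts to explode have done so.

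**Whiteness** Put $e_t=x_t-A'x_{t-1}-B'u_{t-1}$ and $\nu_t=(e_t,u_{t-1})$. For a block length $n\ge2$, define

$$D(\theta')=\max_{0\le i,j\le2d}\Big\|\frac1n\sum_{t=n+1}^{2n}\nu_{t+i}\nu_{t+j}^\top-\mathbf 1\{i=j\}\operatorname{diag}(\Sigma',\sigma_u^2I)\Big\|.$$

Under $\theta'$, each matrix entry splits into at most two sums of independent, centred, sub-exponential variables. Bernstein's inequality (Vershynin, 2018) and a variance bound give $C_0=C_0(d,k,\vartheta,\sigma_u)$ with

$$\mathbb E_{\theta'}D(\theta')^2\le\frac{C_0^2}n,\qquad \mathbb P_{\theta'}\Big(D(\theta')>C_0\sqrt{L/n}\Big)\le e^{-L}\quad(1\le L\le n).\tag{6}$$

**Explosion** Fix a minimizer $(\lambda_0,v_0)$ of $\|v^*(\lambda I-A'\ \ \ B')\|$ over $|\lambda|\ge1$ and unit vectors $v\in\mathbb C^d$. The *probes* of $\theta'$ are the following at most $d+1$ pairs:

- $(\lambda_0,v_0)$, provided $|\lambda_0|>1$;
- each eigenvalue of $A'$ of modulus greater than one, with one fixed unit left eigenvector.

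Define

$$Z(\lambda,v)=\sum_{t=1}^n\lambda^{-t}\,v^*(x_t-A'x_{t-1}).$$

Let $\pi(\lambda,v)$ be the distribution function of $|Z(\lambda,v)|$ under $\theta'$, evaluated at the observed value. Put $c_0=1/(2(d+1)(1+C_0^2))$. We *accept $\theta'$ at level $\alpha$* if

$$D(\theta')\le C_0\sqrt{\frac{\log(2/\alpha)}n}\quad\text{and}\quad\pi(\lambda,v)>c_0\alpha\big(1+nD(\theta')^2\big)\ \text{ for every probe.}\tag{7}$$

The factor $1+nD^2$ pools the evidence of the two tests, which avoids a logarithmic loss in the rate.

> **Algorithm 1**
>
> 1. Play $u_t\sim\mathcal N(0,\sigma_u^2I)$ throughout.
> 2. For each $n_0\in\{\lceil\log(12/\delta)\rceil,\lceil12/\delta\rceil,\lceil(12/\delta)^2\rceil\}$ and each $j\ge0$, put $n=16^jn_0$ and $\alpha=2^{-j}\delta/6$. Apply (7) to all candidates at time $2n+2d$.
> 3. Stop as soon as some gain with rational entries stabilizes all candidates accepted in one such test. Return the first such gain in a fixed enumeration.

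We choose the probes as Borel functions of $\theta'$, so the events in step 3 are universally measurable.

**Lemma 3.** *Algorithm 1 satisfies (2) for every $\theta\in\Theta_\vartheta$.*

**Theorem 3.** *Let $\theta\in\Theta_\vartheta$, let $K$ satisfy $\rho(A+BK)\le\gamma<1$, and let $\beta\in(0,\frac12]$. For Algorithm 1, each of the bounds*

$$\tau\le C_1\,\delta^{-2}\log^4(2/\beta),\qquad\qquad\tau\le C_2\,r(\delta)\log^4(2/\beta)$$

*holds with probability at least $1-\beta$. Here $C_1$ depends only on $d,k,\vartheta,\sigma_u,\|K\|,\gamma$, and $C_2$ depends only on $\theta,\vartheta,\sigma_u$.*

The proof, in Appendix B, shows that a candidate with white residuals is either stabilized by $K$ or has a nearly uncontrollable explosive mode. The observed amplitude of that mode is of order $n^{-1/2}$. Under the candidate, this has probability of order $n^{-1/2}$ for a real mode and $n^{-1}$ for a non-real one.

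**Known Covariance and Feedback** Both restrictions in our lower bounds matter. If $\Sigma$ is known exactly, or if the inputs may use feedback, order $\log\frac1\delta$ steps suffice with any fixed probability on every stabilizable system (Appendix B.4).

## 5 Conclusions

With Gaussian exploration and Gaussian noise of unknown covariance, certifying a stabilizing controller takes order $\delta^{-2}$ steps on the hardest stabilizable systems. Mirrored eigenvalues are the only source of polynomial dependence on $1/\delta$. They are non-generic, but regularity, well-conditioned noise and a large stability margin do not exclude them. When high confidence is needed, a controller should be found at low confidence and then certified in closed loop.

Our rule searches over a continuum of candidates, and we have not optimized its constants. An efficient rule, and upper bounds for non-Gaussian noise, remain open.

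## A Lower bounds

### A.1 Proof of Lemma 1

First suppose some uncontrollable eigenvalue has modulus greater than one. Choose controllable pairs $(A_j,B_j)\to(A,B)$ such that $A_j$ has distinct eigenvalues and $\theta_j=(A_j,B_j,\Sigma)\in\Theta_\vartheta$. The densities of the first $T$ steps converge pointwise. For every $K$ we have $\rho(A_j+B_jK)\to\rho(A+BK)>1$. Fatou's lemma gives

$$\mathbb P_\theta(\tau\le T)\le\liminf_j\mathbb P_{\theta_j}\big(\tau\le T,\ \rho(A_j+B_j\widehat K)\ge1\big)\le\delta.$$

If the modulus equals one, apply this to $((1+1/j)A,B,\Sigma)$ for large $j$ and use Fatou's lemma again. Finally let $T\to\infty$. ∎

### A.2 Proof of Lemma 2

The variables $g_t=s_t-\lambda s_{t-1}$ are i.i.d. centred Gaussians. Put $a^2=\mathbb E|g_1|^2\ge1$. Split $Q$ into $J^m$ equal cubes, where $J=\lceil2ha\sqrt T/\beta\rceil$.

Fix one cube $Q_0$, with centre $\phi_0$. The substitution $y\mapsto y-\phi_0s$ shifts $\phi$ and changes $\Psi$ in the same way for all systems, so we may assume $\phi_0=0$. Then $|\phi|\le\beta/(a\sqrt T)$ on $Q_0$.

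**Densities** The law of $(u,s)$ and the conditional law of $q$ given $(u,s,y)$ are common to all the systems. So is the law of any independent randomness. It suffices to compare the conditional densities of $y$ given $(u,s)$.

For sequences with $y_0=0$, put

$$H(y)=\sum_{t=1}^T|y_t-\mu y_{t-1}|^2,\qquad H^\flat(y)=\frac1{|\lambda|^2}\sum_{t=1}^T|y_t-\lambda y_{t-1}|^2.$$

Since $\mu=\lambda/|\lambda|^2$, the cross terms agree and the remaining terms telescope:

$$H(y)=H^\flat(y)+\kappa|y_T|^2,\qquad\kappa=1-|\lambda|^{-2}.\tag{8}$$

With $\tilde y=y-\phi s$, the conditional densities under $\theta_\phi$ and $\theta_0^\flat$ are

$$p_\phi=(2\pi)^{-mT/2}e^{-H(\tilde y)/2},\qquad p^\flat=(2\pi)^{-mT/2}|\lambda|^{-mT}e^{-H^\flat(y)/2}.$$

Put $X=H^\flat(y)-H^\flat(\tilde y)$. By (8),

$$p_\phi\,e^{-X/2}=|\lambda|^{mT}\,p^\flat\,e^{-\kappa|y_T-\phi s_T|^2/2}.\tag{9}$$

**Two small errors** Let $f_t=(\tilde y_t-\lambda\tilde y_{t-1})/|\lambda|$. In the real inner product on $\mathbb F^T$,

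$$X=2\langle f,\phi g\rangle/|\lambda|+\|\phi g\|^2/|\lambda|^2.$$

Under $\mathbb P_\phi$, the vector $f$ is a linear function of $\xi'$, so it is independent of $g$. By (8), $\|f\|^2=H^\flat(\tilde y)\le H(\tilde y)=\|\xi'\|^2$, so its covariance is at most $I$. Also $\mathbb E\|\phi g\|^2\le\beta^2$. Hence $\mathbb E_\phi|X|\le2\beta+\beta^2\le3\beta$.

Let $G=\{|s_T|\ge\beta a|\lambda|^{T-1}\}$. The variable $s_T/\lambda^{T-1}$ equals $g_1$ plus an independent term. Some real coordinate of $g_1$ has variance at least $a^2/m$, so $\mathbb P_\phi(G^c)\le\beta\sqrt{2m/\pi}\le\frac32\beta$.

Since $1\le e^{-X/2}+|X|/2$, we obtain

$$\mathbb P_\phi(E)\le3\beta+\mathbb E_\phi\big[\mathbf 1_{E\cap G}\,e^{-X/2}\big].$$

**Integration over $\phi$** On $G$,

$$|\lambda|^{mT}\int_{\mathbb F}e^{-\kappa|y_T-\phi s_T|^2/2}\,d\phi=\Big(\frac{2\pi}\kappa\Big)^{m/2}\frac{|\lambda|^{mT}}{|s_T|^m}\le\Big(\frac{c_\lambda}{\beta a}\Big)^m.$$

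By (9) and Tonelli's theorem,

$$\int_{Q_0}\mathbb P_\phi(E)\,d\phi\le3\beta\operatorname{vol}(Q_0)+\Big(\frac{c_\lambda}{\beta a}\Big)^m\mathbb P_0^\flat(E).$$

Sum over the cubes and divide by $(2h)^m$. The claim follows because

$$\frac J{2ha}\le\frac{\sqrt T}\beta+\frac1{2h}\le\frac{3\sqrt T}{2h\beta}.\qquad∎$$

### A.3 Proof of Theorem 1 and Corollary 1

The twin of (5) is $(2I,\ B_\phi,\ \Sigma_\phi+\operatorname{diag}(0,3))$. For $|\phi|\le1$, both systems have $\|(A\ B)\|<3$. Both covariances have trace at most $6$ and determinant at least $1$. Hence both systems lie in $\Theta_6$.

Lemma 1 lets us apply Lemma 2 to $E=\{\tau\le T\}$ with $m=h=1$ and $c_\lambda<6$. The resulting bound is $3\beta+9\delta\sqrt T/\beta^2$. Take $\beta=(\delta^2T)^{1/6}$. If this exceeds one, the theorem is trivial.

In part (a) of the corollary, some $\phi$ has $\mathbb P_\phi(\tau\le T)\le\frac14$. The Gaussian variable $s_T$ has standard deviation at least $2^{T-1}$, so $\mathbb P_\phi(|s_T|<2^{T-3})\le\frac14$.

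In part (b), the averages are at most $12j^{-7/6}$ for large $j$. They are summable, so $\sum_j\mathbb P_\phi(\tau_j\le4^j/j^7)$ is finite for almost every $\phi$. ∎

### A.4 Proof of Theorem 2

(a) Take $\Sigma=I$ and $\vartheta_0>\max(1,\|(A\ B)\|)$. Compare $\theta$ with $(A,0,I)$ if $\rho(A)\ge1$, and with $(I,0,I)$ otherwise. In both cases the difference of the one-step conditional means has bounded second moment under $\theta$. The Kullback–Leibler divergence of the first $T$ steps is therefore at most $C'T$. The comparison system is not stabilizable, so Lemma 1 and data processing give

$$\mathbb P_\theta(\tau\le T)\log(1/\delta)\le C'T+\log2.$$

(b) Choose a mirrored eigenvalue $\lambda$, real if possible. Let $\mathbb F=\mathbb R$ if it is real and $\mathbb F=\mathbb C$ otherwise. Then $r(\delta)=\delta^{-2/m}$.

Since $A$ and $B$ are real, $\mu=1/\bar\lambda$ is also uncontrollable. There are thus nonzero rows $\ell,\ell'$ over $\mathbb F$ with $\ell A=\lambda\ell$, $\ell'A=\mu\ell'$ and $\ell'B=0$. Eigenvectors of distinct eigenvalues are independent, so $s=\ell x$ and $y=\ell'x$ give $2m$ independent real coordinates. Complete them with coordinates $q$, and choose $\Sigma$ so that the noise is standard in these coordinates. Then $\theta$ is the member $\phi=0$ of a family (4).

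Choose $\vartheta_0$ so that $\theta_\phi$ and $\theta_\phi^\flat$ lie in the interior of $\Theta_{\vartheta_0}$ for all $\phi\in[-1,1]^m$. By block triangularity, all $\theta_\phi$ have the same eigenvalues, and $\mu$ is uncontrollable in each. Every controllable eigenvalue stays controllable for small $\phi$, since full rank is an open condition. For small $h$, the family indexed by $Q=[-h,h]^m$ therefore lies in the given neighbourhood, is stabilizable and has rate $r$.

For $T\le r(\delta)$, apply Lemmas 1 and 2 with $\beta=(T/r(\delta))^{1/6}$. Since $\delta T^{m/2}=\beta^{3m}$, the bound is at most $C\beta$. For larger $T$ the claim is trivial. ∎

## B Analysis of the stopping rule

### B.1 Proof of Lemma 3

Consider the true system in one test. We have $n\ge\log(2/\alpha)$, so by (6) the first condition of (7) fails with probability at most $\alpha/2$.

Each $\pi(\lambda,v)$ is uniform on $[0,1]$ and depends only on $(w_t,u_{t-1})$ for $t\le n$. The statistic $D(\theta)$ depends only on those with $t>n$. By independence, each probe fails with probability at most $c_0\alpha(1+n\mathbb ED(\theta)^2)\le\alpha/(2d+2)$.

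The true system is thus rejected with probability at most $\alpha$. The levels of all tests sum to $\delta$. If the true system is never rejected, any returned gain stabilizes it. ∎

### B.2 Candidates that the reference gain fails to stabilize

Fix $\theta,K,\gamma$ as in Theorem 3. Unless stated otherwise, constants depend only on $d,k,\vartheta,\sigma_u,\|K\|,\gamma$. Put $p(\zeta)=\det(\zeta I-A)$. Let $\mathcal M$ be the set of reciprocals of the nonzero uncontrollable eigenvalues of $(A,B)$.

**Lemma 4.** *There are constants $c_1,\varepsilon_0\in(0,1]$ and $C$ with the following property. Suppose $\theta'\in\Theta_\vartheta$ has $\rho(A'+B'K)\ge1$ and $\varepsilon:=D(\theta')+D(\theta)\le\varepsilon_0$. Put $Y=\sum_{t\ge1}(1+c_1)^{-t}\|x_t-Ax_{t-1}\|$. Then:*

*(a) $1+2c_1\le|\lambda_0|\le\vartheta+1$ and $|Z(\lambda_0,v_0)|\le C(\varepsilon Y+n^{-1/2})$.*

*(b) Some eigenvector probe $(\lambda_1,v_1)$ has $|\lambda_1-\lambda_0|\le C\varepsilon^{1/d}$ and $|p(\lambda_1)Z(\lambda_1,v_1)|\le C\sqrt n\,(1+c_1)^{-n}$.*

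*(c) For every $h>0$ there is $\varepsilon_1=\varepsilon_1(h,\theta,K,\vartheta,\sigma_u)>0$ such that $\varepsilon\le\varepsilon_1$ forces $\lambda_0$ to lie within $h$ of $\mathcal M$. If $\mathcal M$ is empty, this means that $\varepsilon\le\varepsilon_1$ is impossible.*

*Proof.* The argument is deterministic.

**Step 1: filtering.** Set $x_t=0$ for $t\le0$. Put $g_t=x_t-Ax_{t-1}$, $g'_t=x_t-A'x_{t-1}$, $\Delta_A=A-A'$ and $\Delta_B=B-B'$. Define

$$\begin{aligned}N(\zeta)&=(\zeta I-A')\operatorname{adj}(\zeta I-A),\\ M(\zeta)&=N(\zeta)B-p(\zeta)B'=p(\zeta)\Delta_B+\Delta_A\operatorname{adj}(\zeta I-A)B.\end{aligned}$$

The polynomials $p,N,M$ have degree at most $d$ and bounded coefficients $p_i,N_i,M_i$. Substitute the forward shift for $\zeta$ in $p(\zeta)(\zeta I-A')=N(\zeta)(\zeta I-A)$ and apply both sides to $x$. This gives

$$\sum_ip_i\,g'_{t+i}=\sum_iN_i\,g_{t+i}\qquad(t\in\mathbb Z).\tag{10}$$

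For $t\ge1$ this reads

$$\sum_ip_i\,e_{t+i}=\sum_iN_i\,w_{t+i}+\sum_iM_i\,u_{t+i-1}.\tag{11}$$

Multiply (11) by $u_{t+j-1}^\top$, where $0\le j\le d$, and average over $n<t\le2n$. By the definition of $D$, the left side is $\mathcal O(\varepsilon)$ and the right side is $\sigma_u^2M_j+\mathcal O(\varepsilon)$. Hence every $M_j$ is $\mathcal O(\varepsilon)$.

The coefficient of $\zeta^{d-1-j}$ in $\operatorname{adj}(\zeta I-A)$ is $A^j$ plus a bounded combination of lower powers. Reading the coefficients of $M$ from the top gives

$$\Delta_B=\mathcal O(\varepsilon),\qquad\Delta_AA^jB=\mathcal O(\varepsilon)\quad(0\le j<d).\tag{12}$$

Next multiply (11) at time $t+l$ by its transpose at time $t$, for $0\le l\le d$, and average. We get $\sum_ip_ip_{i+l}\Sigma'=\sum_iN_i\Sigma N_{i+l}^\top+\mathcal O(\varepsilon)$. These sums and their transposes are the Fourier coefficients in

$$|p(\zeta)|^2\,\Sigma'=N(\zeta)\Sigma N(\zeta)^*+\mathcal O(\varepsilon)\qquad(|\zeta|=1).\tag{13}$$

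**Step 2: the candidate is nearly unstabilizable.** Put $F=A+BK$ and $R(\zeta)=(\zeta I-F)^{-1}$. We use two facts.

First, $F^j-A^j=\sum_{i<j}A^iBKF^{j-1-i}=\sum_{i<j}F^iBKA^{j-1-i}$. Hence for any matrix $U$, the quantities $\max_{j<d}\|UA^jB\|$ and $\max_{j<d}\|UF^jB\|$ agree up to a constant factor.

Second, for $|\zeta|\ge1$ and $j<d$, the matrix $R(\zeta)F^j$ is a combination of $I,\dots,F^{d-1}$ with bounded coefficients. This follows from the adjugate formula, the Cayley–Hamilton theorem and $|\det(\zeta I-F)|\ge(1-\gamma)^d|\zeta|^d$. In particular $R(\zeta)$ is bounded, and (12) gives $\Delta_AR(\zeta)F^jB=\mathcal O(\varepsilon)$.

Now suppose $|\lambda|\ge1$, $\|v\|=1$ and $v^*(\lambda I-A'-B'K)=\mathcal O(\varepsilon)$. Then $v^*(\lambda I-F)=-v^*\Delta_A+\mathcal O(\varepsilon)$. Multiplying by $R(\lambda)F^jB$ gives $v^*F^jB=\mathcal O(\varepsilon)$, and so $v^*A^jB=\mathcal O(\varepsilon)$ for $j<d$.

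Apply this first to a left eigenpair of $A'+B'K$ with $|\lambda|\ge1$. We obtain $v^*B'=\mathcal O(\varepsilon)$ and $v^*(\lambda I-A')=v^*B'K=\mathcal O(\varepsilon)$. The minimum defining $(\lambda_0,v_0)$ is therefore $\mathcal O(\varepsilon)$. Applying the same argument to that minimizer gives

$$v_0^*(\lambda_0I-A')=\mathcal O(\varepsilon),\qquad v_0^*A^jB=\mathcal O(\varepsilon)\quad(0\le j<d).\tag{14}$$

In particular $|\lambda_0|\le\vartheta+1$ when $\varepsilon_0$ is small.

Combine (14) with the identity $\operatorname{adj}(\zeta I-A)=p(\zeta)R(\zeta)-\operatorname{adj}(\zeta I-A)BKR(\zeta)$. This yields

$$v_0^*N(\zeta)=p(\zeta)(\zeta-\lambda_0)\,v_0^*R(\zeta)+\mathcal O(\varepsilon)\qquad(1\le|\zeta|\le\vartheta+2).\tag{15}$$

**Step 3: the mode is strictly explosive.** By (13) and (15), on the unit circle,

$$|p(\zeta)|^2\Big(|\zeta-\lambda_0|^2\,v_0^*R(\zeta)\Sigma R(\zeta)^*v_0-v_0^*\Sigma'v_0\Big)=\mathcal O(\varepsilon).\tag{16}$$

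For $\eta\in(0,1]$, take $d+1$ points on the circle with angular spacing $\eta/d$, starting at $\lambda_0/|\lambda_0|$. Their pairwise distances are at least $\eta/(2d)$. One of them is therefore at distance at least $\eta/(4d)$ from every root of $p$. Evaluating (16) there gives

$$\vartheta^{-1}\le C(|\lambda_0|-1+\eta)^2+C\eta^{-2d}\varepsilon.$$

Choosing first $\eta$ and then $\varepsilon_0$ small gives $|\lambda_0|\ge1+2c_1$ for a constant $c_1\in(0,1]$.

**Step 4: its amplitude is small.** Since $\varepsilon\le1$, the terms with $i=j$ in $D$ show that $\|g_t\|+\|g'_t\|\le C\sqrt n$ for $n<t\le n+d$.

Put $W(\zeta)=\sum_{t=1}^n\zeta^{-t}g_t$. Multiply (10) by $\zeta^{-t}$ and sum over $1-d\le t\le n$. Both sequences vanish for $t\le0$, so the only boundary terms have indices in $(n,n+d]$. For every unit vector $v$ and $1+c_1\le|\zeta|\le\vartheta+2$, we obtain

$$p(\zeta)Z(\zeta,v)=v^*N(\zeta)W(\zeta)+\mathcal O\big(\sqrt n\,(1+c_1)^{-n}\big).\tag{17}$$

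On this annulus $\|W(\zeta)\|\le Y$. The function

$$\Phi(\zeta)=Z(\zeta,v_0)-(\zeta-\lambda_0)\,v_0^*R(\zeta)W(\zeta)$$

is holomorphic for $|\zeta|>1$. By (15) and (17), it satisfies $|p\,\Phi|\le C(\varepsilon Y+n^{-1/2})$ on the annulus.

Consider the circles around $\lambda_0$ of radii $jc_1/(d+1)$, for $1\le j\le d+1$. Their discs lie in the annulus. One of the circles stays at distance at least $c_1/(2d+2)$ from every root of $p$, so $|p|$ is bounded below on it. The maximum modulus principle now bounds $\Phi(\lambda_0)=Z(\lambda_0,v_0)$ and proves (a).

By (14), $|\det(\lambda_0I-A')|\le C\varepsilon$. Thus $A'$ has an eigenvalue $\lambda_1$ within $C\varepsilon^{1/d}$ of $\lambda_0$, and $|\lambda_1|\ge1+c_1$ when $\varepsilon_0$ is small. Its probe satisfies $v_1^*N(\lambda_1)=0$ exactly, so (17) proves (b).

**Step 5: its location.** Suppose (c) fails. By compactness, along a sequence with $\varepsilon\to0$ the triples $(\lambda_0,v_0,\Sigma')$ converge to some $(\lambda,v,\Sigma_\infty)$ with $|\lambda|>1$ and $\lambda\notin\mathcal M$. By (14), $v^*A^jB=0$ for all $j$. By (16),

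$$(\zeta-\lambda)(\zeta^{-1}-\bar\lambda)\;v^*R(\zeta)\,\Sigma\,\big(v^\top R(\zeta^{-1})\big)^\top=v^*\Sigma_\infty v>0\tag{18}$$

on the unit circle, and hence as an identity of rational functions.

The rows that annihilate every $A^jB$ form a space that contains $v^\top$ and is invariant under $A$. On this space $F$ acts as $A$, and every eigenvalue is uncontrollable. The poles of $v^\top R(\cdot)$ are therefore uncontrollable eigenvalues.

Since $\lambda\notin\mathcal M$, the factor $v^\top R(\zeta^{-1})$ is finite at $\zeta=\lambda$. So is $R(\zeta)$. The left side of (18) then vanishes at $\zeta=\lambda$, a contradiction. ∎

### B.3 Proof of Theorem 3

Replacing $K$ by a nearby gain and $\gamma$ by $(1+\gamma)/2$, we may assume that $K$ is rational.

**Anti-concentration** Consider a probe with $|\lambda|\le\vartheta+1$. Under $\theta'$, the vectors $x_t-A'x_{t-1}$ are i.i.d. Gaussian with covariance at least $I/\vartheta$. The real or the imaginary part of $Z$ has variance at least $1/(2\vartheta|\lambda|^2)$, so

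$$\pi(\lambda,v)\le C|Z(\lambda,v)|.\tag{19}$$

For a unit complex number $\omega$, put $z=\omega\lambda^{-2}\bar v$. The first two terms of $Z$ give

$$\operatorname{Var}\operatorname{Re}(\omega Z)\ge\vartheta^{-1}\big(\|\operatorname{Re}(\lambda z)\|^2+\|\operatorname{Re}z\|^2\big)\ge c\,|\operatorname{Im}\lambda|^2.$$

The last step uses $\operatorname{Im}\lambda\,\operatorname{Im}z=\operatorname{Re}\lambda\,\operatorname{Re}z-\operatorname{Re}(\lambda z)$. For non-real $\lambda$ this bounds the planar density of $Z$, so

$$\pi(\lambda,v)\le C|Z(\lambda,v)|^2/|\operatorname{Im}\lambda|^2.\tag{20}$$

**One test** Put $L=\log(2/\beta)$ and let $n\ge L$. The variable $Y$ has bounded sub-Gaussian norm, by the triangle inequality. Together with (6), this shows that with probability at least $1-\beta$,

$$D(\theta)\le C_0\sqrt{L/n}\qquad\text{and}\qquad Y\le C\sqrt L.$$

Work on this event, and suppose some accepted $\theta'$ is not stabilized by $K$. By (7), $\varepsilon$ is below any prescribed constant once $n$ is a large enough multiple of $L+\log(2/\alpha)$. Lemma 4(a) then gives

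$$|Z(\lambda_0,v_0)|\le CL\,n^{-1/2}\big(1+nD(\theta')^2\big)^{1/2}.\tag{21}$$

By (19), this contradicts (7) once $n\ge CL^2\alpha^{-2}$.

For the finer rates, let the constants depend on $\theta$, with $K$ fixed as a function of $\theta$. Choose $h$ so that on the disc of radius $2h$ around each $\lambda\in\mathcal M$:

- $|p|$ is bounded below if $p(\lambda)\ne0$;
- the absolute value of the imaginary part is bounded below if $\lambda$ is not real.

For small $\varepsilon$, parts (b) and (c) of Lemma 4 place both $\lambda_0$ and $\lambda_1$ in the disc around some $\lambda\in\mathcal M$. There are three cases.

1. If $\lambda$ is not an eigenvalue of $A$, Lemma 4(b) and (19) contradict (7) once $n\ge C\log(2/\alpha)$.
2. If $\lambda$ is a non-real eigenvalue, it is mirrored. Then (20) and (21) contradict (7) once $n\ge CL^2/\alpha$.
3. If $\lambda$ is a real eigenvalue, it is mirrored, and $n\ge CL^2\alpha^{-2}$ suffices as above.

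Hence a test with $n\ge CL^2r(\alpha)$ ends the algorithm with probability at least $1-\beta$, if it has not ended earlier.

**The schedule** Take the sequence of tests with $n_0=\lceil r(\delta/12)\rceil$. Its $j$th test has $r(\alpha)\le4^jn_0$, so $n/r(\alpha)\ge4^j$. The first $j$ with $4^j\ge CL^2$ has $2n+2d\le C'L^4r(\delta)$. This proves the second bound. The same argument with $\delta^{-2}$ in place of $r(\delta)$, and with the uniform constants, proves the first. ∎

### B.4 Known covariance and feedback

**Known covariance** Restrict the candidates to $\Sigma'=\Sigma$. In Step 5 the function

$$z\mapsto(z-\bar\lambda)\,v^*(I-zF)^{-1}\Sigma^{1/2}$$

is holomorphic on the closed unit disc. By (18), its squared norm on the boundary is $v^*\Sigma v$. At $z=0$ its squared norm is $|\lambda|^2v^*\Sigma v$, which violates the maximum principle for every $|\lambda|>1$. Hence $K$ stabilizes every candidate with small enough $\varepsilon$, and Theorem 3 holds with $\log\frac1\delta$ in place of $r(\delta)$.

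**Feedback** Run Algorithm 1 with a fixed error probability $\beta$. It stops almost surely, and its gain stabilizes the system with probability at least $1-\beta$. From then on play $u_t\sim\mathcal N(\widehat Kx_t,\sigma_u^2I)$. Stop when one gain stabilizes the ball of radius (3) around the least squares estimate. This rule satisfies (2) on all of $\Theta_\vartheta$.

If $\widehat K$ is stabilizing, $V_s/s$ converges almost surely to a positive definite matrix. The estimate then converges to $(A,B)$, and the radius is $\mathcal O(\sqrt{\log(s/\delta)/s})$. Since $\widehat K$ stabilizes a neighbourhood of $(A,B)$, we have $\limsup_{\delta\to0}\tau/\log\frac1\delta<\infty$ with probability at least $1-\beta$.
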